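\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{ppsn}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A tower of nodes can be necessary]{A tower of nodes can be necessary to learn large labels via gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the width needed to train the input layer of a two-layer softplus network depends on the size $\kappa$ of the labels. A width of order $\kappa^2$ is sufficient. We prove that no threshold depending in an elementary way on the dataset can save even an iterated logarithm of $\kappa$. This holds for uniformly random inputs in the plane, on which $4n$ nodes can represent any $n$ labels. Hence, in the mean-field scaling with Gaussian initialization, neither the width nor the time that gradient descent needs is bounded by a tower of exponentials of fixed height.
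\end{abstract}
\maketitle

\section{Introduction}

Gradient descent fits $n$ training points with a two-layer network once the number $m$ of nodes exceeds a polynomial in $n$ and $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of the limiting Gram matrix. Du et al.\ \cite{DZPS} proved this for ReLU, and the polynomial was lowered in \cite{SY,OS,MOSW}. For smooth activations such as softplus, Das and Golikov \cite{DG} state a threshold of order $n^2\ln(n/\delta)/\lambda_0^2$.

Their threshold has an unusual feature: it does not contain the bound $\kappa$ on the labels. That bound enters only the failure probability, through a term of order $\kappa/\ln(n/\delta)$. Keeping this term small gives a width linear in $\kappa$, whereas the usual argument gives $\kappa^2$. So we ask: {\it how many nodes do large labels really cost?} Labels of size $\sqrt m$ correspond to the mean-field scaling, so any threshold of order $o(\kappa^2)$ would be a convergence theorem beyond lazy training \cite{COB}.

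If two inputs may be parallel, the answer is $\kappa^2$, because a narrower network cannot represent the labels. The real question concerns pairwise non-parallel inputs. There $4n$ nodes can represent any labels. Moreover, a Gaussian initialization contains rare nodes of large norm, which a fixed nonzero residual drives off to infinity. One might hope that these nodes rescue training at a width such as $\kappa^2/\ln\kappa$. We show that the training process can capture them, at one scale after another, before they become useful.

\section{Large labels and statement of the main result}

\subsection{The model}
We use the model of \cite{DG} with $\sigma(t):=\ln(1+e^t)$. The data satisfy $|x_i|\le1$ and $|y_i|<\kappa$, and
\[
u_i:=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r\cdot x_i),\qquad L:=\frac12\|y-u\|^2 .
\]
The signs $a_r$ are uniform in $\{-1,1\}$ and stay fixed. The weights start from $w_r(0)\sim N(0,I)$, and all these variables are independent. The weights follow the gradient flow $\dot w_r=-\partial L/\partial w_r$, or gradient descent. In the latter case time means the step size times the number of steps. As usual, $\lambda_0$ is the least eigenvalue of
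\[
H^\infty_{ij}:=\IE_{w\sim N(0,I)}\big[\sigma'(w\cdot x_i)\sigma'(w\cdot x_j)\big]\,x_i\cdot x_j .
\]
Our inputs lie in $\IR^2$, and $\theta:=\min_{i\ne j}|\det(x_i,x_j)|$ measures how far they are from being parallel. We write $\exp_k$ and $\ln_k$ for the $k$-fold iterates of $\exp$ and $\ln$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute.

\begin{thm}\label{main}
For every integer $k\ge1$ there is a function $Y$ on the unit disc, with $|Y|\le N_k:=\exp_4(Ck)$, having the following property. Let $n\ge N_k$, and draw $x_1,\dots,x_n$ independently and uniformly from the disc. With probability at least $1-2^{-k}$ the sample satisfies {\rm(a)} and {\rm(b)}.
\begin{itemize}
\item[(a)] We have $\theta\ge n^{-3}$ and $\lambda_0\ge\exp(-Cn^{14})$. A network with at least $2n$ nodes of each sign can represent every label vector exactly.
\item[(b)] Let $m\ge1$ and $y_i:=\sqrt m\,Y(x_i)$. With probability at least $1-2^{-k}$ over the initialization,
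\[
\|u(t)\|<2^{-k}\|y\|
\]
for all $t\le\exp_k(1)/n$. If $m\le\exp_k(1)$, this inequality holds for all $t\ge0$. The statement covers gradient flow, and gradient descent with any step size at most $n^{-2}$.
\end{itemize}
Consequently:
\begin{itemize}
\item[(c)] For any fixed integers $h,j\ge1$ there is a sequence of instances with $\kappa\to\infty$ and
\[
m\ \ge\ \exp_h\Big(n+\frac1{\lambda_0}+\frac1\theta\Big)\,\frac{\kappa^2}{\ln_j\kappa},
\]
on which the loss stays above $(1-o(1))\|y\|^2/2$ forever, with probability $1-o(1)$.
\end{itemize}
\end{thm}

After division by $\sqrt m$, part (b) concerns the mean-field network $\frac1m\sum_ra_r\sigma(w_r\cdot x)$ and a target $Y$ that does not depend on $m$. For $n=\lceil N_k\rceil$, all parameters of this problem are at most $\exp_5(Ck)$. The width and the time needed are towers of height about $k$.

\subsection{Comparison with the known bounds on $m$}
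The argument of Oymak and Soltanolkotabi \cite{OS} shows that $m\ge Cn^2(1+\kappa^2)/\lambda_0^2$ suffices with probability $0.99$. We recall it in Lemma \ref{upper}. By part (c), its dependence on $\kappa$ is sharp up to a factor smaller than every iterated logarithm.

In particular, the linear dependence implied by the main theorem of \cite{DG} cannot hold. The proof there applies a bound on the displacement of one node to the whole weight vector. Parallel inputs give a quick counterexample. Since $|\sigma(t)-2\sigma(t/2)|\le\ln2$, the choice $x_2=x_1/2\neq0$ forces $|u_1-2u_2|\le\sqrt m\ln2$, although $\lambda_0>0$. Part (a) excludes obstructions of this kind.

The lower bounds on the width in \cite{MOSW} are polynomial. Failure at arbitrarily large widths is known for ReLU networks whose biases start at zero \cite{HS}, or whose initialization is small and bounded \cite{BF}. For sufficiently spread initializations, the mean-field theorems of Chizat and Bach \cite{CB} and of Petit, Poon and Peyr\'e \cite{PPP} point the other way. In their settings, and assuming that the limiting flow converges, escaping nodes bring the loss close to its infimum at some unspecified width. Wang and Yang \cite{WY} show that following the limiting flow to accuracy $\epsilon$ can take a width exponential in a power of $1/\epsilon$. We know of no earlier non-elementary lower bound for training with a Gaussian initialization on non-parallel inputs.

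Three ideas below have precedents. Chains of traps in a designed landscape appear in \cite{DJL}. Building a machine from gates inside a differential equation is in the spirit of \cite{Tao}. The link between dilates of the logistic function and zeros of $\zeta$ is due to Salem \cite{Sal}.

\section{Preliminaries}
In Sections 3 and 4, $\IE$ is the average over a uniform point $x$ of the unit disc, and $\IE_n$ is the average over the sample. We put $T(t):=\tanh(t/2)$, so that $\sigma'=(1+T)/2$. Coordinates are written as superscripts, $e_1,e_2$ is the standard basis, and $\hat w:=w/|w|$.

\subsection{The interaction of two nodes}
Define
\[
K(w,v):=\IE[\sigma(v\cdot x)\sigma'(w\cdot x)x],\qquad M(w,v):=\partial_vK(w,v)=\IE[\sigma'(v\cdot x)\sigma'(w\cdot x)xx^T].
\]
Then $|K(w,v)|\le1+|v|$. The matrix $M(w,v)=M(v,w)$ is symmetric, has norm at most $1$, and is $1$-Lipschitz in each variable.

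\begin{lmma}\label{kernel}
There are $p\in\IR^2\setminus\{0\}$ and $\beta,c_0,R_*>0$ such that
\begin{align}
bb'\,e_1^TM(b'p,bp)e_2&=\beta&&(b,b'\in\{-1,1\}),\label{k1}\\
\hat w^T\big(M(w,p)-M(w,-p)\big)e_l&\ge c_0&&(|w|\ge R_*,\ l=1,2).\label{k2}
\end{align}
\end{lmma}
\begin{proof}
Take $p=(p_0,p_0)$ with $p_0>0$. Odd functions and $x^{(1)}x^{(2)}$ have mean zero, so the left side of \eqref{k1} equals $\frac14\IE[T(p\cdot x)^2x^{(1)}x^{(2)}]$. This is positive, as one sees by pairing $x$ with its reflection in an axis.

The left side of \eqref{k2} equals $\frac12\IE[T(w\cdot x)(\hat w\cdot x)T(p\cdot x)x^{(l)}]$. We have $T(w\cdot x)(\hat w\cdot x)=|\hat w\cdot x|+O(1/|w|)$, and polar coordinates give $\IE[|\hat w\cdot x|xx^T]=c(I+\hat w\hat w^T)$. So the left side is
\[
\tfrac14cp_0\big(1+\hat w^{(l)}(\hat w^{(1)}+\hat w^{(2)})\big)+O(p_0^3+1/|w|).
\]
The bracket is at least $1/2$. Fix $p_0$ small and then $R_*$ large.
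\end{proof}

\subsection{Replacing the sample by the disc}
Let $K_n$ be defined like $K$, with $\IE_n$ in place of $\IE$.

\begin{lmma}\label{sample}
Let $Y$ be bounded and $R\ge1$. With probability at least $1-1/R$, for all $w,v\in\IR^2$,
\[
\big|(\IE_n-\IE)[Y(x)\sigma'(w\cdot x)x]\big|\le\frac{CR\|Y\|_\infty}{\sqrt n},\qquad|K_n(w,v)-K(w,v)|\le\frac{CR(1+|v|)}{\sqrt n}.
\]
\end{lmma}
\begin{proof}
Intersections $S$ of two half-planes form a VC class. Hence, for a fixed bounded $g$, the expectation of $\sup_S|(\IE_n-\IE)[g1_S]|$ is at most $C\|g\|_\infty/\sqrt n$ \cite[Sections 2.6 and 2.14]{VW}. Now $\sigma'(w\cdot x)=\int1_{\{w\cdot x>s\}}\sigma''(s)\,ds$ is an average of indicators of half-planes, and $\sigma(v\cdot x)=\ln2+\int_0^1\sigma'(sv\cdot x)\,v\cdot x\,ds$. Apply the bound to the entries of $Y(x)x$, $x$ and $xx^T$, and use Markov's inequality.
\end{proof}

\subsection{Potentials generated by labels}
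The next lemma lets us prescribe the force that the labels exert on a node. We need it uniformly on the whole plane.

\begin{lmma}\label{univ}
Let $N\ge2$. Let $F$ be a smooth even function on $\IR^2$, supported in $|w|\le N$, whose derivatives of order at most $6$ are bounded by $N$. Then there is a measurable $Y$ with $|Y|\le\exp_3(N^C)$ such that
\[
\sup_{w\in\IR^2}\big|\nabla F(w)-\IE[Y(x)\sigma'(w\cdot x)x]\big|\le1/N .
\]
\end{lmma}
\begin{proof}
By Fourier inversion, $\nabla F(w)$ is the average over unit vectors $e$ of $g_e(e\cdot w)e$, where
\[
g_e(t):=-\frac1{2\pi}\int_0^\infty s^2\widehat F(se)\sin(st)\,ds .
\]
Both $\widehat F(\xi)$ and its gradient are bounded by $N^C(1+|\xi|)^{-6}$. Integration by parts therefore gives $|g_e(t)|\le N^C\min(|t|,1/|t|)$ and $|tg_e'(t)|\le N^C$.

We claim that, with $N'=\exp_3(N^C)$, every finitely supported signed measure $\mu$ on $\IR$ of total variation at most $1$ satisfies
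\begin{equation}\label{dual}
\Big|\int g_e\,d\mu\Big|\le\frac1N+N'\eta,\qquad\text{where }\eta:=\int_{1/2}^1\Big|\int T(st)\,d\mu(t)\Big|\,ds .
\end{equation}
As $g_e$ and $T$ are odd, we may assume that $\mu$ lives on $(0,\infty)$. The function $H(v):=\int T(t\exp v)\,d\mu(t)$ is holomorphic and bounded by $C$ on the strip $|\operatorname{Im}v|\le\pi/4$. It is thus $C$-Lipschitz on $\IR$, so $|H|\le C\sqrt\eta$ on $[-\ln2,0]$. Let $S\ge1$. In the strip slit along this segment, Harnack's inequality shows that the slit has harmonic measure at least $\exp(-CS)$ from all points with $|\operatorname{Re}v|\le S+1$ and $|\operatorname{Im}v|\le\pi/8$. The two-constants theorem and Cauchy's estimate give
\[
|H'(v)|\le C\eta^{\alpha}\quad\text{for }-S\le v\le S,\qquad\alpha:=\exp(-CS).
\]

Let $\psi(v):=\frac{d}{dv}T(\exp v)$. The Mellin transform of $1/(1+e^t)$ is $\Gamma(s)(1-2^{1-s})\zeta(s)$, whence
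\[
\int\psi(v)e^{i\xi v}\,dv=2\,\Gamma(1+i\xi)\,(1-2^{1-i\xi})\,\zeta(i\xi).
\]
The function $\zeta$ has no zeros on $\operatorname{Re}s=1$, and $1/\zeta(1+i\xi)=O(\ln^7|\xi|)$ as $|\xi|\to\infty$ \cite[Chapter 3]{Tit}. By the functional equation, $|\zeta(i\xi)|\ge c$. Therefore $|\widehat\psi(\xi)|\ge c\exp(-\pi|\xi|/2)$.

The function $G(v):=g_e(\exp v)$ is $N^C$-Lipschitz and satisfies $|G(v)|\le N^C\exp(-|v|)$. Fix a Schwartz function $\phi$ of integral $1$ with $\widehat\phi$ supported in $[-1,1]$, and let $G_B$ be the convolution of $G$ with $B\phi(B\,\cdot)$. For $B=N^C$ we have $|G-G_B|\le1/(2N)$. Write $G_B=\varphi*\psi$, where $\widehat\varphi=\widehat G_B/\widehat\psi$. This quotient is supported in $[-B,B]$, and it and its first two derivatives are at most $\exp(CB)$. So $|\varphi(v)|\le\exp(CB)/(1+v^2)$, and
\[
\Big|\int G_B(\ln t)\,d\mu(t)\Big|=\Big|\int\varphi(v)H'(-v)\,dv\Big|\le\exp(CB)\big(\eta^\alpha+1/S\big).
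\]
Take $S=4N\exp(CB)$ and use $\eta^\alpha\le1/S+S^{1/\alpha}\eta$. This proves \eqref{dual}.

Now take finitely many $w_l,v_l\in\IR^2$ with $\sum_l|v_l|\le1$, and put $Q(x):=\sum_l(v_l\cdot x)T(w_l\cdot x)$. Apply \eqref{dual} to $\mu=\sum_l(v_l\cdot e)\delta_{w_l\cdot e}$ and average over $e$. This gives
\[
\sum_lv_l\cdot\nabla F(w_l)\le1/N+CN'\,\IE|Q|.
\]
Hence the even function $Y=2CN'\operatorname{sign}Q$ satisfies
\[
\sum_lv_l\cdot\big(\nabla F(w_l)-\IE[Y(x)\sigma'(w_l\cdot x)x]\big)\le1/N .
\]
The left side is linear in the vector measure $\sum_lv_l\delta_{w_l}$. It is affine and weak-$*$ continuous in $Y$, and the ball $\|Y\|_\infty\le2CN'$ is weak-$*$ compact. By the minimax theorem \cite{Fan}, a single $Y$ in this ball works for all choices of $w_l,v_l$.
\end{proof}

\section{Dynamics of the nodes in a designed potential}
Here is the plan. The labels will freeze almost all nodes. A small group of nodes, the \emph{carriers}, moves along a track with $k$ stations. While the carriers wait at a station, they pull distant nodes of one sign inwards, where these are captured, and push distant nodes of the other sign outwards. As soon as the escaping nodes have a noticeable effect on the output, they release the carriers to the next station. There the two signs exchange roles. A wait of length $t$ leaves only an exponentially small fraction of the nodes free to escape next, so the next wait is exponentially longer.

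\subsection{The potential}
Let $\gamma>0$ be a small absolute constant. It is chosen last, and in Subsections 4.1--4.3 the constants $c,C,O(\cdot)$ do not depend on it. Put
\[
A_j:=\gamma^{3k+j}\quad(1\le j\le k),\qquad\eps_j:=\gamma^{5k+1-j}\quad(0\le j\le k),\qquad s_j:=(-1)^{j+1},
\]
\[
\eps:=\eps_0,\qquad R:=1/\eps,\qquad\rho:=\eps^2,\qquad\tau:=\eps^{10},\qquad\Lambda:=\tau^{-3}.
\]
Each term of the list $A_1,\dots,A_k,\eps_k,\dots,\eps_0$ is $\gamma$ times the previous one. Also $A_1^2\le\eps$ and $k\rho\le\eps$.

Near $\pm p$ we use coordinates $w=b(p+z)$. We call $b\in\{-1,1\}$ the \emph{branch} and $z^{(2)}$ the \emph{height}. The two discs $|z|\le\rho/10$ are the \emph{funnels}. Let $q$ be the Gaussian measure of one funnel, so that $c\eps^4\le q\le C\eps^4$.

\smallskip\emph{The track.} Fix a smooth simple arc in $[0,1]^2$ that leaves $(0,0)$ along a vertical segment and arrives at $(1,0)$ along a vertical segment. Let it contain three disjoint horizontal segments, traversed rightwards, leftwards and rightwards, in this order. \emph{Connector} $j$ is the image of this arc under
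\[
(\xi,\xi')\mapsto\big((j-1+\xi)\rho,\ s_j(A_j+\rho\xi')\big).
\]
\emph{Leg} $j$ is the vertical segment from the end of connector $j-1$ to the start of connector $j$. Leg $1$ starts at $(0,-\rho)$. Together, the legs and connectors $1,\dots,k$ form a smooth simple curve of length at most $1$ in the $z$-plane, the \emph{track}. It has a tubular neighbourhood of radius $c\rho$. In this neighbourhood, $d(z)$ denotes the distance to the track and $\ell(z)$ the arc length of the nearest point.

On connector $j$, choose a horizontal segment with direction $-s_je_1$ and a later one with direction $s_je_1$. These are the \emph{gates}, called \emph{entrance} $j$ and \emph{exit} $j$. \emph{Station} $j$ is the part of the track after the end of entrance $j$ and before the midpoint of exit $j$.

Choose a smooth function $f(\ell)$ with $f(0)=0$, $|f'|\le1$, and $f'=1$ outside the gates. On each gate, let $f'$ attain its minimum at the midpoint, with value
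\[
-\beta A_j+\eps_j\quad\text{on entrance }j,\qquad\qquad\beta A_j-2\eps_j\quad\text{on exit }j.
\]

\emph{The grid and the funnels.} Put
\[
V_0(w):=\chi_0(|w|/R)\,\tau\big(\cos(w^{(1)}/\tau)+\cos(w^{(2)}/\tau)\big)+g(|w-p|)+g(|w+p|).
\]
The cutoff $\chi_0$ equals $1$ on $[0,2/3]$ and $0$ beyond $3/4$. The function $g$ is constant near $0$, has $-10\le g'\le0$ with $g'=-10$ on $[\tau,\rho/10]$, and vanishes beyond $\rho/10+\tau$.

\smallskip\emph{The tubes.} In the two tubes $d\le4\tau$ put
\[
V_1:=V_0+\chi_1(\ell)\big[\chi_2(d/\tau)\big(f(\ell)-V_0\big)+\Lambda\,\omega(d)\big],
\]
and let $V_1:=V_0$ elsewhere. The cutoff $\chi_1$ vanishes near the ends of the track, and equals $1$ from $\ell=\rho/10$ to the end of exit $k$. The cutoff $\chi_2$ equals $1$ on $[0,1]$ and $0$ beyond $2$. The function $\omega$ is nonincreasing, has $\omega'(d)=-d$ on $[0,3\tau]$, and vanishes beyond $4\tau$.

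\smallskip\emph{The rings.} For $-1\le j\le k$ let $R_j:=R+1+j$. Let $B_{-1}=B_0:=\Lambda$, and $B_j:=\gamma^{-1/2}A_j$ for $j\ge1$. Take a bump function $0\le\chi_3\le1$ supported in $(-\frac12,\frac12)$ with $\chi_3(0)=1$, and define
\[
V(w):=V_1(w)+\sum_{j=-1}^ks_jB_j\int_{|w|}^\infty\chi_3(\xi-R_j)\,d\xi .
\]
Thus ring $j$ pushes nodes of sign $s_j$ inwards, with force $B_j$ on the circle $|w|=R_j$.

The function $V$ is smooth, even, and supported in $|w|<2R$. With the usual choices of cutoffs, its derivatives of order at most $6$ are bounded by $R^C$.

\subsection{Motion of the individual nodes}
Let
\[
E_t(w):=\frac1{qm}\sum_ra_rK(w,w_r(t)).
\]
We study arbitrary locally Lipschitz paths that satisfy
\begin{equation}\label{ode}
\big|\dot w_r-a_r\big(\nabla V(w_r)-E_t(w_r)\big)\big|\le\eps\qquad(1\le r\le m)
\end{equation}
for almost every $t$, as long as $\frac1m\sum_r|w_r|$ has not exceeded $3R$. We shall often use that such a path cannot cross a curve on which \eqref{ode} forces its velocity to point strictly backwards.

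A \emph{carrier} is a node of sign $+1$ that starts in a funnel. Any other node is \emph{stray} if it starts within $20\tau$ of either copy of the track or of the boundary of a funnel. We call the initialization \emph{regular} if
\begin{equation}\label{tail}
\frac1m\sum_{r:\,|w_r(0)|>D}\big(1+|w_r(0)|\big)\le e^{-D/2}\qquad\text{for all }D\ge R/2,
\end{equation}
and if, in the case $m\ge e^{R/4}$, the following also hold:
\begin{itemize}
\item $\sup|E_0|\le\eps$;
\item each branch has $(1+O(\eps))qm/2$ carriers;
\item at most $2qm$ negative nodes start in the funnels, and $O(\tau m)$ nodes are stray.
\end{itemize}

The initialization is regular with probability $1-O(\eps)$. Indeed, \eqref{tail} follows from $\frac1m\sum_re^{|w_r(0)|}\le R$, which has this probability by Markov's inequality. Next, $q\sup|E_0|$ is at most the $L^2$-norm in $x$ of $\frac1m\sum_ra_r\sigma(w_r(0)\cdot x)$, whose square has expectation $O(1/m)$. The counts follow from Chebyshev's inequality.

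Our aim is the following deterministic statement.

\begin{ppsn}\label{machine}
If the initialization is regular and \eqref{ode} holds, then $\frac1m\sum_r|w_r(t)|\le2R+1$ for all $t\le\exp_k(1)$. If $m\le\exp_k(1)$, this bound holds for all $t\ge0$.
\end{ppsn}

If $m<e^{R/4}$, then by \eqref{tail} all nodes start in $|w|\le R/2$. While they remain in $|w|\le R+1$ we have $|E_t|\le(R+2)/q<\Lambda/2$, so rings $-1$ and $0$ hold them there forever. From now on we assume $m\ge e^{R/4}$.

We measure the escaping nodes by
\[
X_\pm(t):=\frac1{qm}\sum_{r:\,a_r=\pm1}\big(|w_r(t)|-2R\big)_+,\qquad X:=X_++X_- .
\]
Let $t_*$ be the first time at which $X=A_k$, or $\sup|E_t|=1/100$, or a carrier reaches the midpoint of exit $k$. Up to $t_*$ we have $\frac1m\sum_r|w_r|\le2R+1$, so it is enough to bound $t_*$ from below. \emph{Until the end of Subsection 4.3, all statements refer to times $t\le t_*$.}

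\begin{lmma}\label{nodes}
\leavevmode
\begin{itemize}
\item[(a)] A node starting in $|w|\le R$ stays in $|w|\le R+1$. In $|w|\ge2R$ all speeds are at most $1$.
\item[(b)] A non-stray node starting in $|w|\le R/2$, outside the funnels, stays within $9\tau$ of its start.
\item[(c)] A non-stray negative node starting in a funnel stays within $\rho$ of its start.
\item[(d)] Within time $1$, and without leaving $|z|\le\rho/5$, each carrier enters the tube $d\le\tau/2$ of its branch. It then stays in this tube. Outside the gates it has $\dot\ell\ge1/5$, and on a gate with direction $\pm e_1$ it has
\[
\dot\ell=f'(\ell)\mp b\,e_1\cdot E_t(w_r)+O(\eps).
\]
\end{itemize}
\end{lmma}
\begin{proof}
(a) Use rings $-1$ and $0$, and the fact that $V=0$ in $|w|\ge2R$.

(b) On the lines $w^{(l)}\in\tau(\pi/2+\pi\mathbb Z)$, the normal derivative of the grid term is alternately $-1$ and $1$. For either sign of the node, we can therefore enclose its start in a rectangle whose sides lie at distance at most $2\pi\tau$ and push it inwards with force $1$. The other terms of $V$ are constant on this rectangle, and $|E_t|+\eps<1$.

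(d) In the funnel, while $d\ge3\tau$, the term $g$ pulls the carrier towards $z=0$ with force $10$. The grid force is at most $\sqrt2$, and the term $\Lambda\omega$ can only decrease $|z|$. So the carrier reaches $d\le3\tau$ within time $\rho$. For $\tau/2\le d\le3\tau$, the term $\Lambda\omega$ exerts a force of at least $\tau^{-2}/2$ towards the track, and all other forces are $O(1/\tau)$. The carrier thus enters $d\le\tau/2$ after a further displacement $O(\tau)$, and cannot leave sideways.

In this tube, $V$ equals $f(\ell)+\Lambda\omega(d)$ plus a constant, and $\nabla\ell\perp\nabla d$. Hence
\[
\dot\ell=|\nabla\ell|^2f'(\ell)-b\,\nabla\ell\cdot E_t(w_r)+O(\eps).
\]
Here $1/2\le|\nabla\ell|\le2$, and $\nabla\ell=\pm e_1$ on the gates. This gives the claims about $\dot\ell$. In particular, the carrier cannot move back to the start of the track.

(c) On the straight part of leg $1$ near the funnel, the same strong force repels a negative node, so it keeps $d\ge3\tau$. Enclose the funnel in a rectangle as in (b), with sides at distance between $\rho/5$ and $\rho/4$ from its centre. The vertical sides miss the tube. The horizontal sides cross it only along leg $1$, where for $d\ge3\tau$ the additional force is horizontal. So the node stays in the rectangle.
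\end{proof}

We next compute the field $E_t$. Let $\Pi$ be the radial projection onto the disc $|w|\le2R$, and put
\[
E^{\rm far}_t(w):=\frac1{qm}\sum_ra_r\big(K(w,w_r)-K(w,\Pi w_r)\big),\qquad\xi_b(t):=b\,e_1\cdot E_t^{\rm far}(bp).
\]
The field $E^{\rm far}_t$ is bounded by $X$ and is $X$-Lipschitz in $w$. Integrating \eqref{k2} with $l=1$ along the segments from $\Pi w_r$ to $w_r$, we obtain
\begin{equation}\label{sense}
|\xi_b|\le X,\qquad-s(\xi_1+\xi_{-1})\ge c_0X_{-s}-2X_s\quad(s=\pm1).
\end{equation}
By Lemma \ref{nodes}(a) and \eqref{tail}, at most a fraction $e^{-R/2}$ of the nodes ever contributes to these quantities. Therefore
\begin{equation}\label{slow}
X(0)\le\eps,\quad\text{and }X,\xi_1,\xi_{-1}\text{ change by at most }\eps\text{ during any time }R^2.
\end{equation}

Let $Z(t)$ be the average height of the carriers, and let $\Delta_j:=\beta(A_j-s_jZ)$.

\begin{lmma}\label{field}
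We have $\sup|E_t|\le CA_1$. A carrier of branch $b$ satisfies
\begin{align}
\dot\ell&\ge\eps_j-\Delta_j+s_j\xi_b+O(\eps)&&\text{on entrance }j,\label{in}\\
\dot\ell&\ge\Delta_j-2\eps_j-s_j\xi_b+O(\eps)&&\text{on exit }j,\label{out}
\end{align}
with equality at the midpoints. Once all carriers have reached station $j$, we also have $\sup|E_t|\le CA_j$ and
\begin{equation}\label{radial}
s_j\,\hat w\cdot E_t(w)\ge\tfrac12c_0A_j-C\big(|\Delta_j|+X+\eps\big)\qquad(|w|\ge R).
\end{equation}
\end{lmma}
\begin{proof}
We claim that, uniformly in $w$,
\begin{equation}\label{dec}
E_t(w)=\frac1{qm}\sum_{\text{carriers}}b_rz_r^{(2)}M(w,b_rp)e_2+E^{\rm far}_t(w)+O(\eps).
\end{equation}
Indeed, $E_t-E_0-E_t^{\rm far}$ is the sum of the terms $a_r\big(K(w,\Pi w_r(t))-K(w,w_r(0))\big)/(qm)$, and $K$ is $1$-Lipschitz in its second variable. The nodes of Lemma \ref{nodes}(b) contribute $O(\tau/q)$, and those of Lemma \ref{nodes}(c) contribute $O(\rho)$. Stray nodes contribute $O(\tau R/q)$. Nodes starting outside $|w|\le R/2$ contribute $O(Re^{-R/4}/q)$. All of these are $O(\eps)$. A carrier has $|z_r(0)|\le\rho$, $|z_r^{(1)}|=O(k\rho)$ and $|z_r|^2=O(A_1^2)$, so a Taylor expansion at $b_rp$ gives \eqref{dec}.

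The bounds on $\sup|E_t|$ follow, because $X\le A_k$ and carriers never move back past the start of a station.

At a carrier of branch $b$, we may replace $w$ by $bp$ on the right of \eqref{dec}, at a cost $O(A_1^2)$. By \eqref{k1}, we get $b\,e_1\cdot E_t(w_r)=\beta Z+\xi_b+O(\eps)$. Lemma \ref{nodes}(d) and the choice of $f$ now give \eqref{in} and \eqref{out}.

Finally, carriers in or beyond station $j$ have $s_jz_r^{(2)}\le A_j+2\rho$. The average of $|z_r^{(2)}-s_jA_j|$ is thus at most $\Delta_j/\beta+4\rho$. Replace every height in \eqref{dec} by $s_jA_j$ and apply \eqref{k2} with $l=2$. This gives \eqref{radial}.
\end{proof}

\subsection{From one station to the next}
Fix an absolute constant $C_1\ge4$ with $c_0C_1\ge9$. The entrances serve to prevent a carrier from skipping a station.

\begin{lmma}\label{arrive}
Let $I$ be a time interval on which $X\le2C_1\eps_{j-1}$. Suppose that all carriers are in station $j-1$ at its start, or that $j=1$ and $I$ starts at $0$. Then the following hold during $I$.
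\begin{itemize}
\item[(a)] No carrier reaches the midpoint of exit $j$, and $s_jZ$ is nondecreasing up to an error $O(\rho)$.
\item[(b)] Once all carriers have reached connector $j$, they are all in station $j$ after a further time $O(1/\eps_j)$.
\end{itemize}
\end{lmma}
\begin{proof}
Carriers move forwards on legs, and heights vary by $O(\rho)$ on a connector or in a funnel. So $s_jZ$ is nondecreasing up to $O(\rho)$ until a first carrier reaches the midpoint of exit $j$. That carrier must earlier have crossed the midpoint of entrance $j$. By the equality in \eqref{in}, at that moment $\Delta_j\le\eps_j+O(\eps_{j-1})$, and this bound persists afterwards. By the equality in \eqref{out}, the velocity at the midpoint of exit $j$ is then at most $-\eps_j+O(\eps_{j-1})<0$. The carrier cannot reach it, which proves (a).

In (b) we have $\Delta_j=O(\rho)$, so \eqref{in} gives $\dot\ell\ge\eps_j/2$ on entrance $j$.
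\end{proof}

\begin{proof}[Proof of Proposition \ref{machine}]
We construct times $R^2=t_1<t_2<\cdots$ with three properties.
\begin{itemize}
\item[(P1)] $X\le2C_1\eps_{j-1}$ on $[0,t_j]$.
\item[(P2)] At time $t_j$ all carriers are in station $j$.
\item[(P3)] From time $t_j$ on, every node of sign $-s_j$ with $|w_r(0)|\le\sqrt{t_j}$ lies in $|w|\le R_{j-1}$.
\end{itemize}
Throughout the construction we shall have $X\le2C_1\eps_k<A_k$ and $\sup|E_t|\le CA_1<1/100$, and no carrier will reach the midpoint of exit $k$. So $t_*$ does not occur during the construction.

For $j=1$, the three properties follow from \eqref{slow} and Lemmas \ref{nodes} and \ref{arrive}. Assume them for some $j\le k$.

\smallskip\emph{Step 1: one sign is pulled inwards.} Let $t_j'$ be the first time after $t_j$ at which
\[
X_{-s_j}=C_1\eps_j\qquad\text{or}\qquad\Delta_j=3C_1\eps_j .
\]
We allow $t_j'=\infty$. Note that $\Delta_j\ge-O(\rho)$ after $t_j$. Consider a node of sign $s_j$ in $|w|\ge R_j$, at a time in $[t_j,t_j']$ when $X\le2C_1\eps_j$. The rings push it outwards with force at most $\gamma^{1/2}A_j$. Since $\eps_j\le\gamma A_j$, inequality \eqref{radial} gives
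\begin{equation}\label{inward}
\frac{d}{dt}|w_r|\le-\tfrac14c_0A_j\le-\eps .
\end{equation}
So $X_{s_j}$ does not increase. By continuity, \eqref{inward} and the bounds
\begin{equation}\label{Xbound}
X_{s_j}\le2C_1\eps_{j-1},\qquad X\le C_1\eps_j+2C_1\eps_{j-1}
\end{equation}
hold throughout $[t_j,t_j']$.

\smallskip\emph{Step 2: the wait is long.} Let $t_j^\circ$ be the first time after $t_j$ at which $X_{-s_j}=\eps_j$. Up to that time, and while all carriers are in station $j$, we have $\Delta_j=O(\rho)$. By \eqref{out} and \eqref{sense}, the velocity at the midpoint of exit $j$ is at most $-\eps_j+O(\eps_{j-1})<0$. So the carriers stay in station $j$ until $t_j^\circ$, and $t_j'\ge t_j^\circ$.

By (P3), only nodes with $|w_r(0)|>\sqrt{t_j}$ contribute to $X_{-s_j}$. Lemma \ref{nodes}(a) and \eqref{tail} give
\[
X_{-s_j}(t)\le q^{-1}(1+t)\exp(-\sqrt{t_j}/2).
\]
If $m<\exp(\sqrt{t_j}/2)$, then \eqref{tail} shows that there are no such nodes at all. As $\sqrt{t_j}\ge R$ and $q\eps_j\ge cR^{-5}$, we conclude that
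\begin{equation}\label{long}
t_j^\circ\ge\exp(\sqrt{t_j}/3),\qquad\text{and}\qquad t_j^\circ=\infty\ \text{ if }m<\exp(\sqrt{t_j}/2).
\end{equation}

If $j=k$, we stop the construction at $t_k^\circ$. If $j<k$, then by \eqref{Xbound} and \eqref{slow} we have $X\le2C_1\eps_j$ up to the time $t_{j+1}:=t_j'+R$. Lemma \ref{arrive}, with index $j+1$, therefore applies on $[t_j,t_{j+1}]$. If $t_j'=\infty$, it follows that $t_*=\infty$, and we are done. Otherwise we have (P1) for $j+1$, and we check the other two properties.

\smallskip\emph{Step 3: the carriers move on.} Suppose first that $X_{-s_j}(t_j')=C_1\eps_j$. By \eqref{sense} and \eqref{Xbound}, some branch $b$ has $-s_j\xi_b\ge4\eps_j$ at time $t_j'$. By \eqref{slow} and \eqref{out}, carriers of this branch have $\dot\ell\ge\eps_j$ on exit $j$ throughout $[t_j',t_{j+1}]$. They all reach connector $j+1$ within time $O(1/\eps_j)$. At that moment $\Delta_j\ge\beta A_j/3\ge3C_1\eps_j$.

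So, whichever condition defines $t_j'$, we have $\Delta_j\ge3C_1\eps_j$ at some time in $[t_j',t_j'+O(1/\eps_j)]$. By Lemma \ref{arrive}(a), this persists up to an error $O(\rho)$. Since $|\xi_b|\le2C_1\eps_j$ and $C_1\ge4$, inequality \eqref{out} now gives $\dot\ell\ge\eps_j$ on exit $j$ for both branches. All carriers therefore reach connector $j+1$. By Lemma \ref{arrive} they enter station $j+1$ and remain there until $t_{j+1}$. The total time needed is $O(1/\eps_j)=O(\gamma R)<R$. This proves (P2).

\smallskip\emph{Step 4: the nodes pulled inwards stay captured.} Take a node of sign $s_j=-s_{j+1}$ with $|w_r(0)|\le\sqrt{t_{j+1}}$. Its norm at time $t_j$ is at most $\sqrt{t_{j+1}}+2R+t_j$. This is less than $\eps(t_j'-t_j)$, because $t_j\ge R^2$ and $t_j'\ge t_j^4$ by \eqref{long}. By \eqref{inward}, the node enters $|w|\le R_j$ before $t_j'$. It never leaves again, since after $t_j$ we have $\sup|E_t|+\eps\le CA_j<B_j$. This proves (P3).

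\smallskip\emph{Conclusion.} Put $v_j:=\sqrt{t_j}/12$. Then $v_1\ge3$, and \eqref{long} gives $v_{j+1}\ge e^{2v_j}/12\ge e^{v_j}$. If the construction reaches $j=k$, it follows that $\exp(\sqrt{t_k}/3)>\exp_k(1)$. By \eqref{long}, we have $t_*\ge t_k^\circ>\exp_k(1)$, and $t_*=\infty$ if $m\le\exp_k(1)$.
\end{proof}

\subsection{Failure of gradient descent}
It remains to realize \eqref{ode} by training.

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{univ} to $F=qV$, with $N=R^C\le\exp(Ck)$. We get a function $Y$ with $\|Y\|_\infty\le\exp_4(Ck)$ and
\[
\sup_w\big|\nabla V(w)-q^{-1}\IE[Y(x)\sigma'(w\cdot x)x]\big|\le\eps/4 .
\]
Choose the constant in $N_k$ so large that $N_k\ge(1+\|Y\|_\infty)^2R^{20}$.

(a) Given $x_i$, the probability that $|\det(x_i,x_j)|<n^{-3}$ is $O(n^{-3}/|x_i|)$. Since $1/|x|$ is integrable on the disc, $\theta\ge n^{-3}$ with probability $1-O(1/n)$. The rest of (a) is Lemma \ref{data}.

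(b) Assume that the sample also satisfies Lemma \ref{sample}. Put $U(x):=\frac1m\sum_ra_r\sigma(w_r\cdot x)$, and use $nqt$ as the new time variable. The gradient flow becomes
\[
\dot w_r=\frac{a_r}q\,\IE_n\big[(Y-U)\,\sigma'(w_r\cdot x)x\big]=\frac{a_r}q\Big(\IE_n[Y\sigma'(w_r\cdot x)x]-\frac1m\sum_{r'}a_{r'}K_n(w_r,w_{r'})\Big).
\]
While $\frac1m\sum_r|w_r|\le3R$, Lemma \ref{sample} and the bound $n\ge N_k$ show that \eqref{ode} holds with $\eps/2$ in place of $\eps$.

In the same region, the right side is bounded by $L_0:=C(\|Y\|_\infty+R)/q$. It is also $L_0$-Lipschitz for the norm $\max_r|w_r|$. A step of gradient descent lasts at most $q/n$ in the new time, so linear interpolation of the iterates adds an error of at most $L_0^2q/n\le\eps/2$. Thus \eqref{ode} holds for gradient descent too.

With probability $1-O(\eps)\ge1-2^{-k}$ the initialization is regular. As $q\le1$, Proposition \ref{machine} gives $|U(x_i)|\le2R+2$ at all the times in question. On the other hand, $|\nabla V|=\Lambda$ on the circle $|w|=R$, which forces $\IE_n|Y|\ge q\Lambda/2\ge cR^{26}$. Hence $\|u(t)\|/\|y\|\le CR^{-25}<2^{-k}$.

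(c) Take $n=\lceil N_k\rceil$, a sample satisfying (a) and (b), $m=\lfloor\exp_k(1)\rfloor$ and $\kappa=2N_k\sqrt m$. The required inequality reads
\[
\ln_j\kappa\ge4N_k^2\exp_h\big(n+1/\lambda_0+1/\theta\big).
\]
For large $k$, the left side is at least $\exp_{k-j-1}(1)$ and the right side is at most $\exp_{h+6}(Ck)$. So the inequality holds for all large $k$, and (b) gives the claim.
\end{proof}

\begin{rmrk}
The dataset in part (c) changes with $k$. We do not decide whether $o(\kappa^2)$ nodes suffice for each fixed set of pairwise non-parallel inputs. The theorem shows that such a statement cannot hold with elementary bounds. The proof uses inputs of different norms and fixed output weights, both as permitted in \cite{DG}. It does not cover inputs confined to a sphere, or the training of both layers.
\end{rmrk}

\section{Appendix}

\begin{lmma}\label{data}
Let $x_1,\dots,x_n$ lie in the unit disc, with $n\ge2$ and $\theta>0$. Then $\lambda_0\ge\exp(-Cn^2/\theta^4)$. Moreover, a network with at least $2n$ nodes of each sign can represent every $y\in\IR^n$.
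\end{lmma}
\begin{proof}
Let $v_i$ be a unit vector orthogonal to $x_i$, and let $x_i^*:=x_i/|x_i|^2$. Then $|x_i|\ge\theta$, and $|v_i\cdot x_j|\ge\theta$ for $j\ne i$.

For a unit vector $\alpha\in\IR^n$ put $G(w):=\sum_j\alpha_j\sigma'(w\cdot x_j)x_j$, so that $\alpha^TH^\infty\alpha$ is the Gaussian mean of $|G|^2$. Pick $i$ with $|\alpha_i|\ge n^{-1/2}$, and let $S=Cn/\theta^2$. Between the two points $Sv_i\pm x_i^*$, the $i$-th term of $G$ changes by at least $c\theta/\sqrt n$. Each other term changes by at most $\exp(1/\theta-S\theta)$. So $|G|\ge c\theta/\sqrt n$ at one of the two points. As $G$ is $\sqrt n$-Lipschitz, a similar bound holds on a disc of radius $c\theta/n$. Integrating over this disc gives the bound on $\lambda_0$.

For the second claim, assign to each $i$ two positive nodes $Sv_i\pm t_ix_i^*$ and two negative nodes $Sv_i\pm t_i'x_i^*$. Place all remaining nodes at $0$. The four nodes contribute $\Psi(t_i)-\Psi(t_i')$ to $\sqrt m\,u_i$, where $\Psi(t):=\sigma(t)+\sigma(-t)$. Their contribution to every other output tends to $0$ as $S\to\infty$, uniformly for bounded $t_i,t_i'$. Choose $(t_i,t_i')$ as a continuous function of $h_i\in\IR$ such that $\Psi(t_i)-\Psi(t_i')=h_i$. On bounded sets, the map $h\mapsto\sqrt m\,u$ then converges uniformly to a translation. By Brouwer's theorem, it takes the value $\sqrt m\,y$ for large $S$.
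\end{proof}

The last lemma is the known upper bound. Its proof follows \cite{OS}.

\begin{lmma}\label{upper}
If $m\ge Cn^2(1+\kappa^2)/\lambda_0^2$, then with probability at least $0.99$ the gradient flow satisfies $\|y-u(t)\|\le e^{-\lambda_0t/4}\|y-u(0)\|$ for all $t\ge0$.
\end{lmma}
\begin{proof}
Let $J$ be the Jacobian of $u$ with respect to $W=(w_1,\dots,w_m)$. It is $\sqrt{n/m}$-Lipschitz. At initialization, the expectations of $\|JJ^T-H^\infty\|_F^2$ and $\|y-u\|^2$ are at most $n^2/m$ and $Cn(1+\kappa^2)$. So with probability at least $0.99$ we have
\[
\lambda_{\min}(JJ^T)\ge3\lambda_0/4\qquad\text{and}\qquad\|y-u(0)\|\le\tfrac18\lambda_0\sqrt{m/n}.
\]
As long as $\lambda_{\min}(JJ^T)\ge\lambda_0/4$, the stated decay holds, and $\frac d{dt}\|y-u\|\le-\frac12\sqrt{\lambda_0}\,\|\dot W\|$. During this time $W$ moves by at most $2\|y-u(0)\|/\sqrt{\lambda_0}$, so $J$ changes by at most $\sqrt{\lambda_0}/4$. Since $\sqrt3/2-1/4>1/2$, the eigenvalue never drops to $\lambda_0/4$.
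\end{proof}

\end{document}
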